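# A Short Proof of Exact Recovery for Coupled Tucker Image Fusion with Inter-Image Variability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled Tucker models can fuse hyperspectral and multispectral images even when the scene changes between the two acquisitions. The main guarantee for this problem, due to Borsoi, Prévost, Usevich, Brie, Bermudez and Richard, states that a noiseless least-squares fit almost surely returns the high-resolution image. Its proof depends on two uniqueness theorems for block term decompositions. In this paper, we give a self-contained proof which uses one elementary lemma on matrix ranks in three successive steps. Several of the original hypotheses turn out to be unnecessary. One of them needs a correction, and we show that recovery fails in every case that the correction removes. The same argument handles an image and a variability term of different ranks, and leads to a closed-form reconstruction.

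## I. Introduction

A hyperspectral image (HSI) resolves a scene finely in wavelength and coarsely in space, while a multispectral image (MSI) does the opposite. Image fusion combines the two into a high-resolution image (HRI). There are more unknowns than measurements, so a basic question is which models make the HRI recoverable.

Low-rank tensor models have provided several answers. Kanatsoulis et al. [2] derived recovery from the uniqueness of the canonical polyadic decomposition of the MSI. Prévost et al. [3] later treated the Tucker model, using the fact that the degradations can preserve the ranks of the unfoldings. In both works, the two sensors observe the same scene.

Borsoi et al. [1] allowed the scene to change by adding a second Tucker tensor to the MSI. They analyzed an algebraic method for small spatial ranks [1, Theorem 2], and a least-squares formulation, CB-STAR, for much larger ones. The guarantee for the latter [1, Theorem 3] is their main result and our subject. Its proof first decomposes the MSI uniquely into two block terms by De Lathauwer's theorems [4, Theorems 5.1 and 5.5]. It then uses the HSI to resolve the permutation and basis ambiguities. Most of the difficulty lies in the cited theorems.

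Subsequent work considered variability under rank-$(L,L,1)$ [5] and polyadic [6] models. More recently, Ding and Fu [7] widened the range of ranks for which block term decompositions are known to be unique, building on the argument of [4]. We know of no earlier proof of [1, Theorem 3] that avoids block term uniqueness.

In this paper, we use the HSI first, and never have to decompose the MSI on its own. The HSI reveals the spectral subspace of the image. Projecting that subspace out of the MSI reveals the spatial subspaces of the variability. Projecting out one of these reveals a spatial subspace of the image, and this separates the two terms.

The ingredients are familiar. Lemma 1 below is a version of the rank-preservation argument in [3, Theorems V.1 and V.4]. Removing a known spectral subspace by projection is classical [8]. That coupling can weaken the uniqueness required of each dataset is known from [6], [9]. Our contribution is the chain of projections that makes these tools sufficient here. The proofs invoke no result from these papers.

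## II. Tensors – background

### A. Notation and definitions

All tensors are real and of order three, with notation as in [1], [10]. The product $\mathcal T\times_i F$ applies the matrix $F$ to each mode-$i$ fiber of $\mathcal T$, and the unfolding $T_{(i)}$ has these fibers as its columns. We write $\operatorname{span}B$ for the column space of $B$.

**Definition 1.** The *mode-$i$ space* of $\mathcal T$ is $S_i(\mathcal T)=\operatorname{span}T_{(i)}$.

A product in another mode only forms linear combinations of the mode-$i$ fibers, so

$$S_i(\mathcal T\times_jF)\subseteq S_i(\mathcal T),\qquad j\ne i. \tag{1}$$

Our generic rank statements come from two standard facts. Almost every matrix has full rank, and the preimage of a null set under a surjective linear map is null.

### B. Tucker decompositions

**Definition 2.** A tensor has *format* $K=(K_1,K_2,K_3)$, with all $K_i\ge1$, if it can be written as

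$$\mathcal T=[\![\mathcal G;B_1,B_2,B_3]\!]=\mathcal G\times_1B_1\times_2B_2\times_3B_3,\qquad \mathcal G\in\mathbb R^{K_1\times K_2\times K_3}.$$

The core $\mathcal G$ and the factors $B_i$ may be rank deficient.

Fix a mode $i$, and let $j<k$ be the other two. Since $T_{(i)}=B_iG_{(i)}(B_k\otimes B_j)^\top$, we have

$$S_i(\mathcal T)\subseteq\operatorname{span}B_i,\qquad \dim S_i(\mathcal T)\le r_i:=\min\{K_i,K_jK_k\}. \tag{2}$$

**Lemma 1.** *Fix factors $B_1,B_2,B_3$ and matrices $F_j,F_k$. Suppose that $B_i$ has full column rank and that*

$$\operatorname{rank}(F_jB_j)\,\operatorname{rank}(F_kB_k)\ge r_i. \tag{3}$$

*Then, for almost every core $\mathcal G$, the tensor $\mathcal T=[\![\mathcal G;B_1,B_2,B_3]\!]$ has the following property. For every $\widehat{\mathcal T}$ of the same size and format,*

$$\widehat{\mathcal T}\times_jF_j\times_kF_k=\mathcal T\times_jF_j\times_kF_k\quad\Longrightarrow\quad S_i(\widehat{\mathcal T})=S_i(\mathcal T).$$

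*Proof.* Let $\mathcal X=\mathcal T\times_jF_j\times_kF_k$. Then $X_{(i)}=B_iG_{(i)}H$, where $H=(F_kB_k\otimes F_jB_j)^\top$. By (3), $H$ has $r_i$ independent columns, which form a matrix $H_0$. The map $G_{(i)}\mapsto G_{(i)}H_0$ is onto $\mathbb R^{K_i\times r_i}$, so $\dim S_i(\mathcal X)\ge r_i$ for almost every $\mathcal G$. By (1), $S_i(\mathcal X)$ lies in both $S_i(\mathcal T)$ and $S_i(\widehat{\mathcal T})$. These have dimension at most $r_i$ by (2), so the three spaces coincide. ∎

## III. The model and its indeterminacies

### A. The imaging model

Let the HRI $\mathcal Z$ and the variability tensor $\Psi$ belong to $\mathbb R^{M_1\times M_2\times L_h}$ and have formats $K_Z$ and $K_\Psi$:

$$\mathcal Z=[\![\mathcal G_Z;B_{Z,1},B_{Z,2},B_{Z,3}]\!],\qquad \Psi=[\![\mathcal G_\Psi;B_{\Psi,1},B_{\Psi,2},B_{\Psi,3}]\!].$$

Throughout, the cores and factors have a joint absolutely continuous distribution. The noiseless HSI and MSI are

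$$\mathcal Y_h=\mathcal Z\times_1P_1\times_2P_2,\qquad \mathcal Y_m=(\mathcal Z+\Psi)\times_3P_3.$$

Here $P_i\in\mathbb R^{N_i\times M_i}$, $i\in\{1,2\}$, and $P_3\in\mathbb R^{L_m\times L_h}$ are fixed, with $N_i<M_i$ and $L_m<L_h$. These matrices have full row rank, an assumption which is explicit in [3] and implicit in [1]. It can always be arranged by deleting redundant rows and reducing $N_1,N_2,L_m$ accordingly.

### B. The image fusion problem

For a fixed $\lambda>0$, the CB-STAR problem is to minimize

$$\|\mathcal Y_h-\widehat{\mathcal Z}\times_1P_1\times_2P_2\|_F^2+\lambda\|\mathcal Y_m-(\widehat{\mathcal Z}+\widehat\Psi)\times_3P_3\|_F^2 \tag{4}$$

over all $\widehat{\mathcal Z}$ and $\widehat\Psi$ of formats $K_Z$ and $K_\Psi$. The true pair has zero cost. The minimizers are therefore exactly the pairs satisfying

$$\widehat{\mathcal Z}\times_1P_1\times_2P_2=\mathcal Z\times_1P_1\times_2P_2, \tag{5}$$

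$$(\widehat{\mathcal Z}-\mathcal Z)\times_3P_3=(\Psi-\widehat\Psi)\times_3P_3. \tag{6}$$

We say that *exact recovery* holds if every minimizer has $\widehat{\mathcal Z}=\mathcal Z$.

For $K_Z=K_\Psi=(K_1,K_2,K_3)$, Theorem 3 of [1] asserts almost sure exact recovery when

$$M_1\ge2K_1,\qquad M_2\ge2K_2, \tag{7}$$

$$K_3\le\min\{N_1N_2,\,K_1K_2\}, \tag{8}$$

and one of the following holds:

- **(A)** $L_m\ge2K_3$, and either $K_3>K_1+K_2-2$ or $|K_1-K_2|>K_3-2$;
- **(B)** $K_1=K_2$ and $3\le K_3<L_m$.

### C. An indeterminacy left by (8)

The role of (8) in [1] is to give full row rank to

$$X=(G_Z)_{(3)}(P_2B_{Z,2}\otimes P_1B_{Z,1})^\top .$$

The correct condition for this, which already appears in [3, Theorem V.4], is

$$K_3\le\min\{N_1,K_1\}\,\min\{N_2,K_2\}. \tag{9}$$

Conditions (8) and (9) agree unless $K_i>N_i$ in one spatial mode and $K_i<N_i$ in the other. Whenever they disagree, recovery is impossible.

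**Proposition 1.** *Suppose that (7) and (8) hold and (9) does not. Then exact recovery fails almost surely.*

*Proof.* The matrix $X$ has $K_3$ rows, and its rank is at most the right side of (9). Choose $c\ne0$ with $c^\top X=0$, and $v\ne0$ with $P_3v=0$. Replacing $B_{Z,3}$ by $B_{Z,3}+vc^\top$ changes neither observation, but adds $vc^\top(G_Z)_{(3)}(B_{Z,2}\otimes B_{Z,1})^\top$ to $Z_{(3)}$. This term is almost surely nonzero, since $(G_Z)_{(3)}$ and $(B_{Z,2}\otimes B_{Z,1})^\top$ have full row rank by (8) and (7), respectively. ∎

For example, $K=(3,3,7)$, $(M_1,M_2)=(6,12)$, $(N_1,N_2)=(2,4)$, $L_m=8$ and $L_h=9$ satisfy (7), (8) and (B), but not (9).

## IV. Exact recovery

### A. The main result

**Theorem 1.** *Suppose that $K_Z=K_\Psi=(K_1,K_2,K_3)$, that (7) and (9) hold, and that*

$$L_m\ge2K_3,\qquad\text{or}\qquad K_1=K_2\ \text{ and }\ L_m>K_3. \tag{10}$$

*Then, almost surely, every minimizer of (4) satisfies $\widehat{\mathcal Z}=\mathcal Z$.*

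Each of (A) and (B) implies (10). By Proposition 1, Theorem 1 therefore contains every case of [1, Theorem 3] in which the conclusion of that theorem is true.

*Proof.* For almost all factors, the matrices $[B_{Z,i},B_{\Psi,i}]$ and $P_iB_{Z,i}$, $i\in\{1,2,3\}$, and $P_3[B_{Z,3},B_{\Psi,3}]$ have full rank. Fix such factors. Let $Q_2$ and $Q_3$ be the orthogonal projectors with kernels $\operatorname{span}B_{\Psi,2}$ and $\operatorname{span}(P_3B_{Z,3})$, respectively. By (7) and (10),

$$\operatorname{rank}(Q_2B_{Z,2})=K_2,\qquad \operatorname{rank}(P_3B_{Z,3})=K_3,$$

$$\operatorname{rank}(Q_3P_3B_{\Psi,3})=q:=\min\{K_3,L_m-K_3\}\ge1.$$

Take the cores outside the null sets excluded by the applications of Lemma 1 below. These sets are given by rank conditions on the true parameters only, so by Fubini's theorem and absolute continuity we have discarded an event of probability zero. Let $(\widehat{\mathcal Z},\widehat\Psi)$ be any minimizer.

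*Step 1: the spectral space of the image.* Apply Lemma 1 to (5) with $i=3$. Condition (3) follows from (9). Hence

$$S_3(\widehat{\mathcal Z})=S_3(\mathcal Z)\subseteq\operatorname{span}B_{Z,3}. \tag{11}$$

*Step 2: the spatial spaces of the variability.* Multiply (6) by $Q_3$ in mode 3. The left side vanishes by (11), which leaves

$$\widehat\Psi\times_3(Q_3P_3)=\Psi\times_3(Q_3P_3).$$

Apply Lemma 1 with $\{i,j\}=\{1,2\}$, $F_j=I$ and $F_3=Q_3P_3$. Condition (3) reads $K_jq\ge\min\{K_i,K_jK_3\}$. It holds because, by (10), either $q=K_3$ or $K_i=K_j$. Hence

$$S_i(\widehat\Psi)=S_i(\Psi)\subseteq\operatorname{span}B_{\Psi,i},\qquad i\in\{1,2\}. \tag{12}$$

*Step 3: one spatial space of the image.* Multiply (6) by $Q_2$ in mode 2. The right side vanishes by (12), which leaves

$$\widehat{\mathcal Z}\times_2Q_2\times_3P_3=\mathcal Z\times_2Q_2\times_3P_3.$$

Apply Lemma 1 with $i=1$. Condition (3) reads $K_2K_3\ge r_1$, which always holds. Hence

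$$S_1(\widehat{\mathcal Z})=S_1(\mathcal Z)\subseteq\operatorname{span}B_{Z,1}. \tag{13}$$

By (13) and (12), the mode-1 fibers of the left side of (6) lie in $\operatorname{span}B_{Z,1}$, and those of the right side lie in $\operatorname{span}B_{\Psi,1}$. These spaces meet only in zero by (7), so $(\widehat{\mathcal Z}-\mathcal Z)\times_3P_3=0$. By (11), the mode-3 fibers of $\widehat{\mathcal Z}-\mathcal Z$ lie in $\operatorname{span}B_{Z,3}$, on which $P_3$ is injective. Thus $\widehat{\mathcal Z}=\mathcal Z$. ∎

The theorem applies even when the block term decomposition of the MSI is not unique. Take $K=(2,2,2)$ and Gaussian parameters. With positive probability, each core is a sum of two real rank-one tensors [10, Section 3.1]. The four resulting terms of the MSI can then be paired in three ways into two tensors of format $(2,2,2)$. Theorem 1 still gives exact recovery when $M_i\ge4$, $N_i\ge2$ and $L_m\ge3$.

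### B. Different ranks

The proof does not need the two formats to agree. For general formats with $K_{Z,i},K_{\Psi,i}\le M_i$, $i\in\{1,2\}$, define

$$q_1=\min\{K_{\Psi,1},M_1-K_{Z,1}\},\quad q_2=\min\{K_{Z,2},M_2-K_{\Psi,2}\},\quad q_3=\min\{K_{\Psi,3},L_m-K_{Z,3}\}.$$

**Theorem 2.** *Suppose that*

$$\begin{gathered}K_{Z,3}\le\min\{N_1,K_{Z,1}\}\min\{N_2,K_{Z,2}\},\\ K_{\Psi,1}\le q_3K_{\Psi,2},\qquad K_{\Psi,2}\le q_3K_{\Psi,1},\\ K_{Z,1}\le q_2K_{Z,3},\end{gathered} \tag{14}$$

*and that one of the following holds:*

- *a) $K_{Z,1}+K_{\Psi,1}\le M_1$;*
- *b) $K_{Z,3}+K_{\Psi,3}\le L_m$ and $K_{\Psi,3}\le q_1K_{\Psi,2}$.*

*Then exact recovery holds almost surely.*

*Proof.* Choose the factors and projectors as before, requiring also that each factor have full rank. By (14), $q_3\ge1$, so $P_3B_{Z,3}$ has full column rank. Moreover, $\operatorname{rank}(Q_2B_{Z,2})=q_2$ and $\operatorname{rank}(Q_3P_3B_{\Psi,3})=q_3$. The three lines of (14) give (3) in Steps 1, 2 and 3, respectively, so (11)–(13) hold. In case a), the proof ends as before.

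In case b), let $Q_1$ be the orthogonal projector with kernel $\operatorname{span}B_{Z,1}$, so that $\operatorname{rank}(Q_1B_{\Psi,1})=q_1$. Multiplying (6) by $Q_1$ in mode 1 removes its left side, by (13). We can thus apply Lemma 1, with $i=3$, $F_1=Q_1$ and $F_2=I$, to the tensor $\Psi\times_3P_3$, whose third factor $P_3B_{\Psi,3}$ has full column rank. It follows that the mode-3 fibers of the right side of (6) lie in $\operatorname{span}(P_3B_{\Psi,3})$. Those of the left side lie in $\operatorname{span}(P_3B_{Z,3})$ by (11). These spaces meet only in zero, so both sides vanish. Injectivity of $P_3$ on $\operatorname{span}B_{Z,3}$ again gives $\widehat{\mathcal Z}=\mathcal Z$. ∎

The authors of [1] note that three of the four rank choices in their real-data experiments lie outside their theorem. There $L_m=10$ and $N_i=M_i/2$, and all four choices satisfy Theorem 2, as shown below. This concerns the generic noiseless model at these ranks, not the real images themselves.

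| Scene | $(M_1,M_2)$ | $K_Z$ | $K_\Psi$ | $(q_1,q_2,q_3)$ | Case |
|---|---|---|---|---|---|
| Lockwood | (80, 100) | (70, 70, 5) | (40, 40, 3) | (10, 60, 3) | b) |
| Lake Isabella | (80, 80) | (50, 50, 5) | (40, 40, 3) | (30, 40, 3) | b) |
| Lake Tahoe | (100, 80) | (35, 35, 9) | (50, 50, 4) | (50, 30, 1) | a) |
| Ivanpah Playa | (80, 128) | (40, 40, 4) | (40, 40, 5) | (40, 40, 5) | a) |

## V. An algebraic algorithm

Under the hypotheses of Theorem 2, case a), the three steps can be carried out directly on the data:

1. Compute a basis $W$ of $S_3(\mathcal Y_h)$, and set $Q_3=I-(P_3W)(P_3W)^\dagger$.
2. Compute bases $V_i$ of $S_i(\mathcal Y_m\times_3Q_3)$, $i\in\{1,2\}$, and set $Q_2=I-V_2V_2^\dagger$.
3. Compute a basis $U$ of $S_1(\mathcal Y_m\times_2Q_2)$.

Then, almost surely,

$$\mathcal Z=\mathcal Y_m\times_1\big([U,\,0]\,[U,\,V_1]^\dagger\big)\times_3\big(W(P_3W)^\dagger\big). \tag{15}$$

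Indeed, each computed space is the space $S_i(\mathcal X)$ from the proof of Lemma 1, and (14) gives $r_i=K_i$ in each of these applications. Hence $W$, $V_i$ and $U$ span the same spaces as $B_{Z,3}$, $B_{\Psi,i}$ and $B_{Z,1}$. The mode-1 matrix in (15) fixes $\operatorname{span}B_{Z,1}$ pointwise and annihilates $\operatorname{span}B_{\Psi,1}$, so it maps $\mathcal Y_m$ to $\mathcal Z\times_3P_3$. The mode-3 matrix, which is the one used in [3], [11], inverts $P_3$ on $\operatorname{span}B_{Z,3}$. The procedure does not require knowledge of $P_1$ or $P_2$.

## VI. Conclusions

We proved the exact recovery guarantee for CB-STAR using one rank lemma and two projections, with no uniqueness theory for block term decompositions. The proof covers every valid case of the original statement, and the remaining cases were shown to be unrecoverable. It also removes the side conditions inherited from block term uniqueness and extends to different ranks. As in [1], the guarantees concern global minimizers with noiseless data. Stability under noise and convergence of the CB-STAR iterations were not addressed.

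## References

[1] R. A. Borsoi, C. Prévost, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Coupled tensor decomposition for hyperspectral and multispectral image fusion with inter-image variability," *IEEE J. Sel. Topics Signal Process.*, vol. 15, 2021. arXiv:2006.16968.

[2] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: A coupled tensor factorization approach," *IEEE Trans. Signal Process.*, vol. 66, 2018. arXiv:1804.05307.

[3] C. Prévost, K. Usevich, P. Comon, and D. Brie, "Hyperspectral super-resolution with coupled Tucker approximation: Recoverability and SVD-based algorithms," *IEEE Trans. Signal Process.*, vol. 68, 2020. arXiv:1811.11091.

[4] L. De Lathauwer, "Decompositions of a higher-order tensor in block terms—Part II: Definitions and uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 30, 2008.

[5] C. Prévost, R. A. Borsoi, K. Usevich, D. Brie, J. C. M. Bermudez, and C. Richard, "Hyperspectral super-resolution accounting for spectral variability: Coupled tensor LL1-based recovery and blind unmixing of the unknown super-resolution image," *SIAM J. Imaging Sci.*, vol. 15, 2022.

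[6] R. A. Borsoi, K. Usevich, D. Brie, and T. Adali, "Personalized coupled tensor decomposition for multimodal data fusion: Uniqueness and algorithms," arXiv:2412.01102, 2024.

[7] M. Ding and X. Fu, "Rethinking coupled tensor analysis for hyperspectral super-resolution: Recoverable modeling under endmember variability," arXiv:2512.19489, 2025.

[8] J. C. Harsanyi and C.-I Chang, "Hyperspectral image classification and dimensionality reduction: An orthogonal subspace projection approach," *IEEE Trans. Geosci. Remote Sens.*, vol. 32, 1994.

[9] M. Sørensen and L. De Lathauwer, "Coupled canonical polyadic decompositions and (coupled) decompositions in multilinear rank-$(L_{r,n},L_{r,n},1)$ terms—Part I: Uniqueness," *SIAM J. Matrix Anal. Appl.*, vol. 36, 2015.

[10] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Rev.*, vol. 51, 2009.

[11] C. I. Kanatsoulis, X. Fu, N. D. Sidiropoulos, and W.-K. Ma, "Hyperspectral super-resolution: Combining low rank tensor and matrix structure," in *Proc. IEEE ICIP*, 2018.
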